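# Onset of rank-regularized tensor completion: how many columns does it take to leave zero?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the Frobenius norms of the PARAFAC factors drives a tensor estimate to zero once the regularization parameter exceeds a threshold. For matrices, this threshold does not depend on the number of columns in the factors. For three-way arrays it does, and the worst-case dependence is determined here. With $\bar R:=\min\{MN,NP,PM\}$, the threshold for unlimited columns is at most $4(\bar R/R)^{1/3}$ times that for $R\le\bar R$ columns. The bound is attained within a factor $\bar R^{o(1)}$ for every $R$ by arrays with one long dimension. For $R=1$ it is attained within logarithmic factors by cubic arrays. Thus there are data for which $R$ columns return zero over a polynomially wide range of the parameter, while slightly more columns fit the observations almost exactly. A polynomial gap persists when no entries are missing.

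## I. Introduction

Regularized completion methods are commonly tuned along a path that starts where the estimate vanishes. In nuclear-norm matrix completion this point is the spectral norm of the zero-filled data. A single column in each factor detects it: if any matrix improves on zero, then a rank-one matrix does. The same principle justifies growing a model one column at a time.

Bazerque, Mateos, and Giannakis [1] carried the factored form of the nuclear norm over to the PARAFAC model. Their Corollary 1 gives a sufficient value of the parameter for the estimate to vanish. They also suggest using $\bar R$ columns, since $\bar R$ bounds the rank of an $M\times N\times P$ array. These two prescriptions raise a question. *Does the point at which the estimate vanishes depend on the number of columns, and by how much?*

The closest available results cover settings in which it does not. One additional column suffices to test global optimality when the penalty and the model have the same degree of homogeneity [2], but here the degrees are two and three. For fully observed deep matrix factorization, the threshold is a function of the largest singular value [3]. Variational forms and generalization bounds for the tensor penalty appear in [4], and rank-one deflation is known to behave poorly with respect to tensor rank [5]. None of these works quantifies the dependence in question.

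The contribution has three parts. First, the threshold with unlimited columns is bounded by $4(\bar R/R)^{1/3}$ times the threshold with $R$ columns. Second, and mainly, this trade-off is shown to be sharp. Hence $\bar R$ columns locate the threshold within a constant, and $\bar R^{1-\epsilon}$ columns in general do not. For $N\times N\times N$ arrays, the worst-case error of the rank-one test is $N^{2/3}$ up to logarithmic factors. Third, an explicit family shows that this test can err by a polynomial factor even without missing entries.

Section II defines the thresholds. Section III gives the upper bound, and Section IV the matching constructions. Fully observed arrays are treated in Section V, and Section VI concludes. The longer proofs are in the Appendix.

Vectors and matrices are bold, and tensors are underlined. Symbols $\circ$ and $\circledast$ stand for the outer and entry-wise products, and $[N]:=\{1,\ldots,N\}$. Letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are in base two.

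## II. Preliminaries

### A. The estimator and its thresholds

Let the binary tensor $\underline\Delta$ mark the observed entries, and let $\underline Z=\underline\Delta\circledast\underline Z\ne0$ hold the zero-filled data. The estimator in [1] minimizes

$$
\frac12\|\underline Z-\underline\Delta\circledast\underline X\|_F^2+\frac\mu2\left(\|\mathbf A\|_F^2+\|\mathbf B\|_F^2+\|\mathbf C\|_F^2\right),\qquad \underline X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r. \tag{1}
$$

Write $\underline X=\sum_r\gamma_r\,\mathbf u_r\circ\mathbf v_r\circ\mathbf w_r$ with unit vectors and weights $\gamma_r\ge0$. Balancing the three factors, as in [1, Prop. 2], turns the penalty into $\frac{3\mu}2\sum_r\gamma_r^{2/3}$.

Define $\mu_R$ as the least $\mu$ for which the zero factors minimize (1) globally, and set $\mu_\infty:=\sup_R\mu_R$. Zero is the only minimizer for $\mu>\mu_R$, and it is not a minimizer for $\mu<\mu_R$.

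### B. A variational formula

Associate with each decomposition of $\underline X$ the quantities

$$
I:=\langle\underline Z,\underline X\rangle,\qquad F:=\|\underline\Delta\circledast\underline X\|_F,\qquad S:=\Big(\sum_r\gamma_r^{2/3}\Big)^{3/2}.
$$

Let $\sigma$ be the spectral norm of $\underline Z$, namely its largest inner product with a unit rank-one tensor. Then

$$
F\le\sum_r\gamma_r\le S,\qquad |I|\le\sigma S,\qquad |I|\le\|\underline Z\|_FF,\qquad \|\underline Z\|_F\le\sigma\sqrt{\bar R}. \tag{2}
$$

The last inequality holds because $\underline Z$ consists of $\bar R$ fibers, each of norm at most $\sigma$.

**Lemma 1.** *Let $\nu_R$ be the supremum of $I^2/(FS)$ over decompositions with at most $R$ terms and $F>0$. Then $\mu_R=(\nu_R/4)^{2/3}$.*

*Proof.* Moving from zero to $s\underline X$, with $s>0$, changes the cost by $-sI+s^2F^2/2+\frac{3\mu}2(sS)^{2/3}$. Only $I>0$ matters. The change is nonnegative for every $s$ exactly when $\frac{3\mu}2S^{2/3}\ge\max_s(s^{1/3}I-s^{4/3}F^2/2)$. The maximum is at $s=I/(2F^2)$, which gives $\mu\ge(I^2/(4FS))^{2/3}$. ∎

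Combining Lemma 1 with (2) sharpens the bound $\mu_\infty\le\|\underline Z\|_F^{4/3}$ of [1].

**Corollary 1.** *It holds that $(\sigma/2)^{4/3}\le\mu_1\le\mu_\infty\le(\sigma\|\underline Z\|_F/4)^{2/3}$. The first inequality is an equality if no entries are missing.*

Lower bounds will come from interpolation. Suppose that an $R'$-term decomposition satisfies $\underline\Delta\circledast\underline X=\underline Z$. Then $I=F^2=\|\underline Z\|_F^2$, so that

$$
\nu_{R'}\ge\|\underline Z\|_F^3/S. \tag{3}
$$

## III. The price of using few columns

The first tool is Maurey's sampling argument [6], applied to the small terms of a decomposition.

**Lemma 2.** *Given a decomposition of $\underline X$ and an integer $j\ge1$, there is a random tensor $\underline Y$, with a decomposition of at most $2j$ terms, such that*

$$
\mathbb E\,\underline Y=\underline X,\qquad \mathbb E\,F(\underline Y)\le F+S/j,\qquad S(\underline Y)\le2^{3/2}S.
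$$

It leads to a bound that holds for all data and all patterns of missing entries (see Appendix I).

**Proposition 1.** *For $1\le R\le\bar R$,*

$$
\mu_R\le\mu_\infty\le4\,(\bar R/R)^{1/3}\mu_R .
$$

**Remark 1:** Proposition 1 also applies to the residual of any current estimate. If appending $R$ columns cannot lower the cost at $\mu$, then appending any number of columns cannot lower it at $4(\bar R/R)^{1/3}\mu$.

**Remark 2:** The cubic penalty suggested in [1, Remark 1] replaces $\gamma_r^{2/3}$ by $\gamma_r$. Its threshold is $2\sigma/3$ for every $R$. The dependence on $R$ is therefore a consequence of the exponent $2/3$.

## IV. Sharpness of the trade-off

### A. Main results

The next proposition matches Proposition 1 for every number of columns.

**Proposition 2.** *Let $\bar R=MN\ge4$, $P\ge MN(M+N)$, and $\Lambda:=2^{C\sqrt{\log\bar R\,\log\log\bar R}}=\bar R^{o(1)}$. For every $1\le R\le\bar R$ there exist $\underline\Delta$, $\underline Z$, and $R'\le\Lambda R$ such that*

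$$
\mu_{R'}/\mu_R\ge\Lambda^{-1}(\bar R/R)^{1/3}. \tag{4}
$$

The long third dimension is unnecessary for $R=1$.

**Proposition 3.** *For $M=N=P$ sufficiently large, there exist $\underline\Delta$, $\underline Z$, and $R'\le(\log N)^C$ such that*

$$
\mu_{R'}/\mu_1\ge N^{2/3}/(\log N)^C. \tag{5}
$$

In these examples the additional columns change the estimate substantially.

**Corollary 2.** *Take the data of Proposition 2, or those of Proposition 3 with $R=1$. Let $\rho$ be the right-hand side of (4) or (5), respectively, and set $\mu=\lambda\mu_R$ with $\lambda>1$. The estimate with $R$ columns is zero, whereas every global minimizer $\hat{\underline Z}$ with at least $R'$ columns satisfies*

$$
\|\underline Z-\underline\Delta\circledast\hat{\underline Z}\|_F^2\le(2\lambda/\rho)\,\|\underline Z\|_F^2 .
$$

*Proof.* If $\rho\le1$, compare with the zero estimate. Otherwise, Appendices III and IV provide an interpolant with $(\|\underline Z\|_F^3/(S\nu_R))^{2/3}\ge\rho$. Comparing with its cost bounds the squared misfit by $3\mu S^{2/3}$, and Lemma 1 finishes the proof. ∎

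### B. Observed zeros produced by cancellation

Both constructions start from a low-rank tensor in which many entries vanish because its terms cancel. These zeros are observed, together with a sparse sample of the other entries. A model with all the terms pays nothing for the zeros. A smaller model cannot reproduce the cancellations, and pays for them. Low-rank matrices with well-spread zeros have been studied in combinatorics as systems of nearly orthogonal vectors [7]. The following quantitative property is the one needed here.

Let $g_1,\ldots,g_D$ be maps on a finite set, with $D$ even and sufficiently large, and define

$$
x_e:=\sum_{l=1}^D\alpha_l(g_l(e)), \tag{6}
$$

where all values $\alpha_l(\cdot)$ are independent uniform signs. Call a set $T$ *$\kappa$-orderable* if it can be ordered so that, for each $e\in T$, at most $\kappa$ of the maps give $e$ the same value as some predecessor.

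**Lemma 3.** *Let $T$ be $\kappa$-orderable, with $1\le\kappa\le D/2$. One can couple (6) with a random set $T'\subseteq T$, containing each element independently with probability $c/\sqrt D$, so that $\mathbf x$ vanishes on $T'$ except with probability $2|T|e^{-D/(2\kappa)}$.*

The PARAFAC structure will come from linearity. Identify $[M]\times[N]$ with a subset of $\mathbb F_2^d$ by concatenating binary labels. Let $g$ be a linear map from $\mathbb F_2^d$ into a binary vector space of size $B$. Every character $\chi$ of that space satisfies $\chi(g(m,n))=\chi(g(m,0))\chi(g(0,n))$. Thus, for any function $\alpha$,

$$
\alpha(g(m,n))=\sum_\chi\hat\alpha(\chi)\,\chi(g(m,n)) \tag{7}
$$

is a combination of $B$ fixed rank-one sign matrices. The sum $\sum_\chi\hat\alpha(\chi)^2$ equals the mean of $\alpha^2$.

## V. Fully observed arrays

Suppose that no entries are missing. If one dimension equals one, then $\mu_\infty=\mu_1$. Indeed, Hölder's inequality for singular values and subadditivity of the sum of their $2/3$ powers [8] give $I^2\le\sigma^2FS$. This fails when all three dimensions are large.

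**Proposition 4.** *For arbitrarily large $N$, there is a fully observed binary $N\times N\times N$ tensor with $\mu_\infty/\mu_1\ge N^{0.108}$.*

The example is a restriction of a power of Strassen's tensor [9]. Its realization inside an abelian group is a standard device in matrix multiplication; see, e.g., [10].

*Proof.* Consider words of even length $\ell$ over the four-element group $\mathbb F_2^2$, and put $b:=\binom\ell{\ell/2}$. Index the first two dimensions by the $b3^{\ell/2}$ words with exactly $\ell/2$ nonzero letters. Index the third by the $3^\ell$ words with no zero letter. Set $\underline Z(m,n,p)=1$ if $m+n=p$, and zero otherwise.

The equation $m+n=p$ forces $m$ and $n$ to have complementary supports $J$ and $J^c$. Hence $\underline Z$ has $f:=b3^\ell$ ones. For each $J$, the map $(m,n)\mapsto p$ is a bijection. Let $\mathbf u_J$ denote the part of $\mathbf u$ on words with support $J$. Then

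$$
|\langle\underline Z,\mathbf u\circ\mathbf v\circ\mathbf w\rangle|\le\sum_J\|\mathbf u_J\|\|\mathbf v_{J^c}\|\|\mathbf w\|\le\|\mathbf u\|\|\mathbf v\|\|\mathbf w\|,
$$

so that $\nu_1=\sigma^2=1$.

On the other hand, $\underline Z(m,n,p)=4^{-\ell}\sum_\chi\chi(m)\chi(n)\chi(p)$. This decomposition has $4^\ell$ real terms, each of weight $f/4^\ell$, and therefore $S=2^\ell f$. By (3),

$$
\frac{\mu_\infty}{\mu_1}\ge\Big(\frac f{4^\ell}\Big)^{1/3}\ge\Big(\frac{(3/2)^\ell}{\ell+1}\Big)^{1/3}.
$$

Pad with zeros to $N=12^{\ell/2}$, and note that $\frac23\log_{12}\frac32>0.108$. ∎

The gap is already strict for $\ell=2$. That tensor has size $6\times6\times9$, and $\mu_{16}/\mu_1\ge(9/8)^{1/3}$.

## VI. Concluding summary

The point at which Frobenius-regularized PARAFAC completion leaves zero depends on the number of columns. Over all arrays with a given $\bar R$, the worst-case ratio $\mu_\infty/\mu_R$ equals $(\bar R/R)^{1/3}$ within a factor $\bar R^{o(1)}$. Groups of rank-one terms can therefore explain almost all of the data when no substantially smaller group is worth its penalty.

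The sharp examples use masks that depend on the data, and no claim is made about uniformly random masks. Two cases remain open. For cubic arrays, sharpness was established only at $R=1$. For fully observed cubes, the worst-case exponent of $\mu_\infty/\mu_1$ was only placed between $0.108$ and $2/3$.

## Appendix

### I. Proofs of Lemma 2 and Proposition 1

Order the weights decreasingly, and let $\tau:=\sum_{r>j}\gamma_r$. If $\tau=0$, take $\underline Y=\underline X$. Otherwise, $\gamma_j^{2/3}\le S^{2/3}/j$ gives $\tau\le\gamma_j^{1/3}S^{2/3}\le S/\sqrt j$.

Keep the first $j$ terms. Add $j$ independent draws from the remaining unit terms, chosen with probabilities $\gamma_r/\tau$ and each given weight $\tau/j$. The result is unbiased, and $\mathbb E\|\underline Y-\underline X\|_F^2\le\tau^2/j\le S^2/j^2$. The draws add $j(\tau/j)^{2/3}\le S^{2/3}$ to the sum of the $2/3$ powers. This proves Lemma 2.

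For Proposition 1, note that $\nu_R\ge\sigma^2$. By (2), $\nu_\infty\le\sigma^2\sqrt{\bar R}$, which settles $R=1$.

For $R\ge2$, put $j=\lfloor R/2\rfloor\ge R/3$. Take any decomposition with $F>0$, and let $\xi:=S/F$. Lemma 2 and Jensen's inequality give $I^2\le2^{3/2}\nu_RS(F+S/j)$. Together with (2),

$$
\frac{I^2}{FS}\le\nu_R\min\Big\{2^{3/2}\Big(1+\frac{3\xi}R\Big),\ \frac{\bar R}\xi\Big\}.
$$

Use the first bound if $\xi\le\sqrt{R\bar R}/3$, and the second otherwise. It follows that $\nu_\infty\le6\sqrt{\bar R/R}\,\nu_R$. Lemma 1 and $6^{2/3}<4$ complete the proof. ∎

### II. Proof of Lemma 3

Reveal the signs used by the elements of $T$, in the given order. Write $x_e=o_e+f_e$, where $o_e$ sums the at most $\kappa$ signs already revealed. By Hoeffding's inequality, $|o_e|\le\sqrt D$ for all $e\in T$, except with probability $2|T|e^{-D/(2\kappa)}$.

The sum $f_e$ contains between $D/2$ and $D$ fresh signs. It has the parity of $o_e$, because $D$ is even. Whenever $|o_e|\le\sqrt D$, Stirling's formula shows that $f_e=-o_e$ with conditional probability at least $c/\sqrt D$.

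Consequently, each event $\{x_e=0\}\cup\{|o_e|>\sqrt D\}$ has probability at least $c/\sqrt D$ given the past. These events dominate independent trials of that probability, which yields the coupling. ∎

### III. Proof of Proposition 2

Three published results are used.

* **Expanders** [11, Thm. 3.3]. Let $Q$ and $h$ be powers of two, and let $d,s\ge1$. There are $Q$ maps $g_l:\mathbb F_Q^d\to\mathbb F_Q^s$ such that $\sum_l(|T|-|g_l(T)|)\le dhs|T|$ whenever $|T|\le h^s$. They evaluate the polynomials $f,f^h,\ldots,f^{h^{s-1}}$, reduced modulo a fixed irreducible polynomial, and hence are $\mathbb F_2$-linear (as noted in [12]).
* **Reweighting** [13, Lemma 1]. For a $j$-dimensional space $\mathcal V$ of real vectors and $\epsilon>0$, there is a diagonal matrix $0\preceq\mathbf W\preceq\mathbf I$, with at most $j/\epsilon$ diagonal entries different from one, such that $(\mathbf W\mathbf y)_e^2\le\epsilon\|\mathbf W\mathbf y\|^2$ for all $e$ and all $\mathbf y\in\mathcal V$.
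* **Matrix Chernoff bound** [14, Thm. 1.1]. Consider independent positive semidefinite $j\times j$ matrices of norm at most $\epsilon$, whose sum has mean $a\mathbf I$. Their sum is at least $(a/2)\mathbf I$, except with probability $je^{-a/(8\epsilon)}$.

**a) Choice of maps.** By enlarging the constant in $\Lambda$, one may assume that $\bar R$ is large. Put $L:=\lceil\log\bar R\rceil$ and $h:=2^{\lceil\sqrt{L\log L}\rceil}$. Let $D$ be the least power of two with $D\ge hL^4$, and set $t:=8RD^2$. If $t>\bar R$, then (4) holds with $R'=R$ for any data. Assume henceforth that $t\le\bar R$.

Embed $E:=[M]\times[N]$ in $\mathbb F_2^d$, with $\bar R\le2^d\le4\bar R$. Apply the expander theorem with $Q=2D$ and the least $s$ such that $h^s\ge t$, and restrict the maps to $\mathbb F_2^d$. Put $\kappa:=2dhs\le4D/L^2$.

Applied to a set of size $t$, the theorem shows that at most $\kappa$ maps have an image smaller than $t/2$. Retain $D$ of the others. By linearity, each of them takes any given value at most $8\bar R/t$ times.

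In a set $T$ of size at most $t$, there are at most $\kappa|T|$ pairs $(e,l)$ for which $g_l(e)$ is shared with another element. Some element thus shares its value under at most $\kappa$ maps. Placing it last and repeating shows that $T$ is $\kappa$-orderable.

**b) The data.** Each of the $P$ slices is generated independently, as follows. Draw $\mathbf x\in\mathbb R^E$ from (6), and let $\Omega_0$ be its zero set. Independently draw a uniform $R$-element subset $\Omega_1$ of $E$. Observe $\mathbf x$ on $\Omega:=\Omega_0\cup\Omega_1$.

The zero-filled slice $\mathbf z$ equals $\mathbf x$ on $\Omega_1$ and vanishes elsewhere. Set $\delta:=R/\bar R$. The nonnegative matrix $\mathbb E\,\mathbf x\mathbf x^T$ has diagonal entries $D$ and row sums at most $8D\bar R/t\le D/\delta$. Hence

$$
\mathbb E\,\mathbf z\mathbf z^T\preceq\delta^2\,\mathbb E\,\mathbf x\mathbf x^T+\delta D\,\mathbf I\preceq2\delta D\,\mathbf I,\qquad\|\mathbf z\|^2\le RD^2. \tag{8}
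$$

**c) Fitting one slice.** Fix a subspace $\mathcal V\subset\mathbb R^E$ of dimension at most $j$, where $1\le j\le R$. The energy it explains is

$$
\Psi:=\max_{\mathbf y\in\mathcal V}\left(2\langle\mathbf z,\mathbf y\rangle-\|\mathbf y_\Omega\|^2\right)\in[0,RD^2].
$$

It will be shown that

$$
\mathbb E\,\Psi\le5j\delta D^3. \tag{9}
$$

Reweight $\mathcal V$ with $\epsilon=D^{-2}$. Let $H$ be the set of modified coordinates, so that $|H|\le jD^2$. Let $\boldsymbol\omega_e$ be the rows of a matrix whose columns form an orthonormal basis of $\mathbf W\mathcal V$. Then $\pi_e:=D^2\|\boldsymbol\omega_e\|^2\le1$ and $\sum_e\pi_e\le t/8$.

Draw an auxiliary set $T$, including each $e$ independently with probability $\pi_e$. It has at most $t$ elements, except with probability $2^{-t}$. Apply Lemma 3 to it, thinning $T'$ further to rate $1/D$. The set $T'$ then includes each $e$ independently with probability $\pi_e/D$. The matrix Chernoff bound for $T'$ yields

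$$
\sum_{e\in T\cap\Omega_0}\boldsymbol\omega_e\boldsymbol\omega_e^T/\pi_e\succeq\mathbf I/(2D),
$$

except with probability $2^{-t}+2te^{-L^2/8}+je^{-D/8}\le1/\bar R$ over $(T,\mathbf x)$.

By Markov's inequality, for $\mathbf x$ outside an event of probability $2/\bar R$, this holds with conditional probability at least $1/2$. Averaging over $T$ then gives $\sum_{e\in\Omega_0}\boldsymbol\omega_e\boldsymbol\omega_e^T\succeq\mathbf I/(4D)$. In particular,

$$
\|\mathbf W\mathbf y\|^2\le4D\|\mathbf y_\Omega\|^2\qquad\text{for all }\mathbf y\in\mathcal V.
$$

Let $\boldsymbol\Pi$ project onto $\mathbf W\mathcal V$. Since $\mathbf z$ is supported on $\Omega$, and $\mathbf W\mathbf y$ agrees with $\mathbf y$ off $H$,

$$
\langle\mathbf z,\mathbf y\rangle=\langle\mathbf z_H,\mathbf y\rangle+\langle\mathbf z_{H^c},\mathbf W\mathbf y\rangle\le\left(\|\mathbf z_H\|+2\sqrt D\,\|\boldsymbol\Pi\mathbf z_{H^c}\|\right)\|\mathbf y_\Omega\|.
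$$

Thus $\Psi\le2\|\mathbf z_H\|^2+8D\|\boldsymbol\Pi\mathbf z_{H^c}\|^2$ outside the exceptional event. Both $H$ and $\boldsymbol\Pi$ are deterministic, so (8) gives $\mathbb E\Psi\le4j\delta D^3+16j\delta D^2+2\delta D^2$. This proves (9).

**d) Fitting all slices.** Take $1/(4\bar R)$-nets of the unit spheres in $\mathbb R^M$ and $\mathbb R^N$. There are at most $(12\bar R)^{j(M+N)}$ spaces spanned by $j$ matrices $\mathbf u\mathbf v^T$ formed from the nets. For each space, (9) and the scalar Chernoff bound give

$$
\Pr\Big[\sum_{p=1}^P\Psi_p>10jP\delta D^3+RD^2\theta\Big]\le e^{-\theta}.
$$

Choose $\theta=jD(M+N)$, and note that $R(M+N)\le P\delta$. With probability tending to one, $\sum_p\Psi_p\le j\beta^2$ for all these spaces and all $j\le R$, where

$$
\beta^2:=11P\delta D^3 .
$$

Every $j$-term tensor whose first two unit factors lie in the nets therefore satisfies $2I-F^2\le j\beta^2$. Optimizing its scale gives $|I|\le\beta\sqrt j\,F$.

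Rounding an arbitrary decomposition to the nets moves the tensor by at most $S/(2\bar R)$ in Frobenius norm. Also, $\|\underline Z\|_F\le\beta\sqrt{\bar R}$ by (8). Hence every decomposition with $j\le R$ terms satisfies

$$
|I|\le\beta\left(\sqrt j\,F+S/\sqrt{\bar R}\right). \tag{10}
$$

Now take a decomposition with at most $R$ terms and $F>0$, and put $\xi:=S/F\ge1$. There are three cases.

* If $\xi\ge\bar R$, then $|I|\le\beta\sqrt{\bar R}\,F\le\beta\sqrt{FS}$.
* If $\xi<\bar R$ and $R\le2\lceil\xi\rceil$, then (10) gives $|I|\le3\beta\sqrt{FS}$.
* If $2\lceil\xi\rceil<R$, apply (10) to the tensor of Lemma 2 with $j=\lceil\xi\rceil$. Taking expectations gives $|I|\le7\beta\sqrt{FS}$.

It follows that $\nu_R\le49\beta^2$.

**e) The interpolant.** Let $\underline X$ stack the slices $\mathbf x$, so that it interpolates the data. By (7), it has a decomposition with $R':=D(2D)^s$ terms and $\sum_r\gamma_r^2=D\bar RP$. Hölder's inequality gives $S\le R'\sqrt{D\bar RP}$.

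Since $\mathbb E\|\mathbf z\|^2=RD$, Chebyshev's inequality shows that $\|\underline Z\|_F^2\ge PRD/2$, except with probability $4D/P=o(1)$. For an outcome satisfying this bound and step d),

$$
\frac{\|\underline Z\|_F^3}{S\,\nu_R}\ge c\,\frac R{R'D^2}\sqrt{\frac{\bar R}R}.
$$

Finally, $R'\le Dth(4L^4)^s$ and $s=O(\sqrt{L/\log L})$. Both $R'/R$ and $D$ are therefore $2^{O(\sqrt{L\log L})}$. Inequality (3) and Lemma 1 yield (4). ∎

### IV. Proof of Proposition 3

Put $L:=\lceil\log N\rceil$ and $q:=\lceil\sqrt N\rceil$, and let $D$ be the least power of two with $D\ge L^{10}$. Regard a string of at most $2L$ bits as a polynomial, and let $g_1,\ldots,g_D$ evaluate it at the points of $\mathbb F_D$. This defines linear maps on the binary labels of $[N]$ and of $[N]^2$. Two distinct labels agree under fewer than $2L$ maps. Entries are indexed by $(i,j,k)$ in this proof.

**a) A low-rank multiplier with well-spread zeros.** Let $\mathbf U$ be an $N\times N$ matrix whose columns are independent copies of (6). Put $t:=\lceil L^2\sqrt D\rceil$. Every set of $t$ rows is $2Lt$-orderable. By Lemma 3, a given column has no zero in these rows with probability at most

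$$
(1-c/\sqrt D)^t+2te^{-D/(4Lt)}\le N^{-10}.
$$

Except with probability $N^{-8t}$, every $t\times t$ submatrix thus contains a zero. By averaging, zeros make up at least a fraction $t^{-2}$ of every submatrix with both sides at least $t$.

From three independent copies, form

$$
\underline U(i,j,k):=\mathbf U_1(i,j)\,\mathbf U_2(j,k)\,\mathbf U_3(k,i).
$$

Its entries are integers of magnitude at most $D^3$, each nonzero with probability at least $1/8$. Grouping (6) by the map and its value writes $\mathbf U$ as a sum of $D^2$ rank-one matrices with factors bounded by one. Hence $\underline U$ is a sum of $D^6$ rank-one tensors with factors bounded by one.

**b) A low-rank tensor whose small entries look random.** This step is in the spirit of the small-margin constructions for threshold functions in [15]. Define

$$
\underline G_3(i,j,k):=\sum_{l=1}^Db_{k,l}(g_l(i,j)),
$$

where all values $b_{k,l}(\cdot)$ are independent and uniform on $\{-q,\ldots,q\}$. Define $\underline G_1$ and $\underline G_2$ independently, with the dimensions rotated. Let $\underline G$ be the sum of the three, drawn independently of $\underline U$. Obtain $\underline H$ by keeping the entries of $\underline G$ equal to $\pm1$ and zeroing the rest.

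Call a nonzero vector with entries in $\{0,\pm1\}$ a sign vector. It will be shown that, except with probability $N^{-10}$, all sign vectors satisfy

$$
|\langle\underline H,\mathbf u\circ\mathbf v\circ\mathbf w\rangle|\le C\sqrt{LN}\,\|\mathbf u\|\|\mathbf v\|\|\mathbf w\|. \tag{11}
$$

Condition on $\underline G_1$ and $\underline G_2$, and fix $\mathbf u,\mathbf v$. The slice sums $\eta_k:=\sum_{i,j}u_iv_j\underline H(i,j,k)$ are independent. Let $\tau:=100L$.

Among any $\tau$ or fewer distinct entries of a slice, each uses two variables $b$ that none of the others uses, because $2L\tau\le D-2$. Conditioning on all remaining variables makes these entries independent. The distribution of a sum of two of the uniform variables changes by at most $(2q+1)^{-2}$ between consecutive integers. Hence each of these entries of $\underline H$ has odd conditional moments at most $1/N$ in magnitude, and even moments at most one.

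Let $\zeta_{ij}$ be independent uniform signs. Term-by-term comparison, followed by Khintchine's inequality, gives

$$
\mathbb E\,\eta_k^\tau\le\mathbb E\Big(\sum_{i,j}|u_iv_j|(\zeta_{ij}+1/N)\Big)^\tau\le\big((\sqrt\tau+1)\|\mathbf u\|\|\mathbf v\|\big)^\tau .
$$

Call slice $k$ bad if $|\eta_k|>2(\sqrt\tau+1)\|\mathbf u\|\|\mathbf v\|$. This has probability at most $2^{-\tau}$. The probability that some pair with supports of size at most $s$ has $s/4$ or more bad slices is at most

$$
(2N+1)^{2s}(N2^{-\tau})^{s/4}\le N^{-20s}.
$$

Exclude these events for every $s$ and in all three dimensions.

Let $\Theta$ be the largest value of $|\langle\underline H,\mathbf u\circ\mathbf v\circ\mathbf w\rangle|/(\|\mathbf u\|\|\mathbf v\|\|\mathbf w\|)$ over sign vectors. By symmetry, suppose that $\mathbf w$ has the largest support in a maximizing triple, of size $s$. The good slices contribute at most $2(\sqrt\tau+1)\sqrt s$ to this ratio. The bad slices number fewer than $s/4$, and so contribute at most $\Theta/2$ by the definition of $\Theta$. Thus $\Theta\le4(\sqrt\tau+1)\sqrt N$, which proves (11).

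**c) Subsampling.** Obtain $\underline H'$ by keeping each entry of $\underline H$ independently with probability $1/q$. Along any fiber, the entries of $\underline G$ are independent given two of the three tensors $\underline G_1,\underline G_2,\underline G_3$. Each equals $\pm1$ with conditional probability at most $1/q$. Except with probability $N^{-5}$, every fiber therefore has at most $2q$ nonzeros in $\underline H$, and at most $CL$ in $\underline H'$.

Consider sign vectors whose support sizes, in increasing order, are $s_1\le s_2\le s_3$. If $s_3>s_1s_2$, the fiber bound limits their inner product with $\underline H'$ to $CLs_1s_2\le CL\sqrt{s_1s_2s_3}$.

If $s_3\le s_1s_2$, condition on $\underline G$. By (11), the mean of this inner product is at most $C\sqrt{Ls_1s_2s_3}$ in magnitude. Its variance is at most $2s_1s_2$. Bernstein's inequality, with a union bound over at most $(2N+1)^{3s_3}$ triples for each $s_3$, bounds all deviations by $C(\sqrt{Ls_1s_2s_3}+Ls_3)$, except with probability $N^{-5}$. In both cases,

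$$
|\langle\underline H',\mathbf u\circ\mathbf v\circ\mathbf w\rangle|\le CL\sqrt{s_1s_2s_3}. \tag{12}
$$

By multilinearity, (12) extends to all vectors with entries in $[-1,1]$ that are supported on sets of these sizes.

**d) The data and the interpolant.** Set $\underline X:=\underline G\circledast\underline U$. Observe it wherever $\underline H'\ne0$ or $\underline U=0$. The zero-filled data are $\underline Z=\underline H'\circledast\underline U$.

Each entry of $\underline G$ has a symmetric unimodal distribution on $[-3Dq,3Dq]$, with mass at most $1/2$ at zero. It therefore equals one with probability at least $1/(12Dq)$. The expected number of nonzeros in $\underline Z$ is thus at least $cN^2/D$. The events excluded above have total probability at most $N^{-2}$, and contribute at most $N$ to this expectation. Fix an outcome that avoids them and has at least $cN^2/D$ nonzeros. Then

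$$
N/L^C\le\|\underline Z\|_F\le NL^C .
$$

By (7), $\underline G$ is a sum of $3D^2$ rank-one tensors with entries at most $q$ in magnitude. Hence $\underline X$ has $R':=3D^8$ terms, each of weight at most $qN^{3/2}$. It follows that $S\le L^CN^2$, and

$$
\|\underline Z\|_F^3/S\ge N/L^C. \tag{13}
$$

**e) Rank-one competitors.** Let $\underline Y=\mathbf u\circ\mathbf v\circ\mathbf w$ have unit factors, and let $I$ and $F$ now refer to $\underline Y$. Discarding the factor entries smaller than $N^{-3}$ changes $I$ by at most $3N^{-5/2}\|\underline Z\|_F\le1/N$.

Group the remaining entries of each factor into classes on which their magnitudes vary by at most a factor of two. This produces at most $(3L+1)^3$ boxes. Fix a box with $V$ entries, and let $\theta$ be the largest magnitude of $\underline Y$ on it.

* Suppose that two sides of the box are at least $t$. By step a), at least $V/t^2$ of its entries are observed, so $F\ge\theta\sqrt V/(8t)$. Expanding $\underline U$ and applying (12) bounds the contribution of the box to $|I|$ by $CLD^6\theta\sqrt V\le L^CF$.
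* Otherwise, the box lies in at most $t^2$ fibers. It contains at most $CLt^2$ nonzeros of $\underline Z$, each of magnitude at most $D^3$. The Cauchy–Schwarz inequality again bounds its contribution by $L^CF$.

Summing over the boxes gives $|I|\le L^CF+1/N$. If $|I|>2/N$, then $I^2\le L^CF^2\le L^CF$, because $F\le1$. If $|I|\le2/N$, then (2) gives $I^2\le(2/N)\|\underline Z\|_FF\le L^CF$. Thus $\nu_1\le L^C$. Together with (13), (3), and Lemma 1, this proves (5). ∎
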